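\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\Kt}{\textbf{K$_t$}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\Act}{\mathsf{Act}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\col}{\mathrm{col}}
\newcommand{\yld}{\mathrm{yd}}
\newcommand{\la}{\mathtt{a}}
\newcommand{\lb}{\mathtt{b}}
\newcommand{\eop}{\hspace{\fill}$\triangleleft$}

\begin{document}

\title{Rational Kripke models need not be bisimilar to word-automatic ones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Bekker and Goranko proved that model checking of the basic tense logic \Kt{} is decidable in \emph{rational Kripke models}, whose transitions are recognized by asynchronous transducers. We ask whether asynchrony contributes anything that this logic can observe. We construct a locally finite rational Kripke model with a state that is not bisimilar to any state of any automatic model over finite words. Modal formulae with a single alternation of boxes and diamonds already witness the difference. The result is sharp in two respects. For models with finitely many atomic propositions, every pointed rational model is simulation equivalent to an automatic one, so the alternation cannot be removed; and every rational model is a bounded morphic image of a tree-automatic one, so words cannot be replaced by trees.
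\end{abstract}

\section{Introduction}\label{sec:intro}

In automata-based verification of infinite state systems, states are words and the transition relation is given by an automaton with two heads. If the heads move in lockstep, the system is \emph{automatic}, and its whole first-order theory is decidable \cite{KN95,BG00}. If they move independently, the system is \emph{rational} \cite{Mor00}, and its first-order theory may be undecidable \cite{Tho02}. Bekker and Goranko \cite{BG08} showed that the basic tense logic \Kt{} survives the passage to independent heads: in a rational Kripke model each of its formulae defines a regular set of states, and an automaton for that set can be computed.

Their theorem thus gives up expressive power in exchange for a larger class of models. But tense logic sees a model only up to bisimulation, and the concluding section of \cite{BG08} itself points to bisimulation as a way of moving a model checking problem from one model to another. If every rational model were bisimilar to an automatic one, the larger class would contain no new behaviour. Every rational system could then be given a synchronous encoding with the same tense properties, to which all the methods for automatic structures would apply. In this paper we determine how much of such an improvement is possible.

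The comparisons of the two classes that we know concern the two extreme notions of equivalence. Up to \emph{isomorphism} they differ. This follows from the undecidability just mentioned, and also from a growth argument: in an automatic graph of finite out-degree the out-degree grows at most exponentially with the distance from a fixed vertex, while in a rational one it can grow doubly exponentially (see \cite{Ris02} and \cite[Sect.~2.3]{CM06}). Up to \emph{finite traces} they coincide. Morvan and Stirling \cite{MS01} proved that the path languages of rational graphs are the context-sensitive languages, Rispal \cite{Ris02} proved the same for automatic graphs, and Carayol and Meyer \cite{CM06} gave a direct translation. Neither separating argument carries over to bisimulation. First-order theories are not invariant under it, and a finitely branching model may be bisimilar to an infinitely branching automatic one, for which the growth bound fails (Example~\ref{ex:growth}).

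We prove the following. Throughout, models have finitely many atomic propositions, and `automatic' without qualification refers to finite words.

\begin{enumerate}
\item There is a locally finite rational Kripke model with a state $r$ such that no state of an automatic model satisfies all the box-diamond formulae true at $r$. Backward modalities are not needed (Theorem~\ref{thm:main}).
\item Every pointed rational Kripke model is simulation equivalent, for forward and backward steps together, to a pointed automatic model. The two agree on all alternation-free formulae (Theorem~\ref{thm:sim}).
\item Every rational Kripke model is a bounded morphic image of a tree-automatic model (Theorem~\ref{thm:tree}).
\end{enumerate}

The first statement is the main result. It uses no complexity-theoretic hypothesis, and the automatic model may have infinite branching and may encode its states in any way whatsoever. The second strengthens the known trace equivalence to simulation equivalence. Together they show that the two classes part exactly at alternation rank $2$, in the sense of \cite{BG08}.

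Section~\ref{sec:prel} fixes the terminology, and Section~\ref{sec:model} presents the separating model. Section~\ref{sec:tools} contains the lemmas on automata and on sets of vectors from which the lower bound is derived in Section~\ref{sec:lower}. The two positive results are proved in Section~\ref{sec:positive}.

\section{Preliminaries}\label{sec:prel}

\subsection{Tense formulae and simulations}

We write $[n]=\{0,\ldots,n-1\}$, and $\F$ for the two-element field. A Kripke model is a triple $\M=(S,R,V)$, where $R\subseteq S\times S$ and $V$ assigns a subset of $S$ to each member of a finite set of atomic propositions. The \textbf{colour} $\col(u)$ of a state $u$ is the set of propositions true at it. A model is \textbf{pointed} if one of its states is distinguished, and \textbf{locally finite} if every state has finitely many successors and predecessors. We use $R^d$, with $d\in\{1,-1\}$, for $R$ and its inverse.

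Formulae of \Kt{} are taken in negation normal form: they are built from literals, $\top$ and $\bot$ with $\wedge$, $\vee$, the diamonds $\dia{R^d}$ and the boxes $[R^d]$. A formula is \textbf{forward} if it does not contain $R^{-1}$. It is a \textbf{box-diamond formula} if no box occurs in the scope of a diamond, and \textbf{alternation-free} if, in addition, no diamond occurs in the scope of a box. The \textbf{alternation rank} \cite{BG08} is the largest number of alternating blocks of boxes and diamonds on a branch of the formula. So the alternation-free formulae are those of rank at most $1$, and box-diamond formulae have rank at most $2$.

\begin{definition}
A \textbf{simulation} of $\M=(S,R,V)$ by $\M'=(S',R',V')$ is a relation $Z\subseteq S\times S'$ such that, whenever $u\,Z\,u'$, the states $u,u'$ have the same colour, and for every $d\in\{1,-1\}$ and every $v$ with $u\,R^d\,v$ there is $v'$ with $u'\,(R')^d\,v'$ and $v\,Z\,v'$. It is a \textbf{bisimulation} if $Z^{-1}$ is a simulation too. Two pointed models are \textbf{simulation equivalent} if each has a simulation by the other that relates the distinguished states.
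\end{definition}

A \textbf{homomorphism} is a map that preserves colours and edges; its graph is a simulation. A \textbf{bounded morphism} is a map whose graph is a bisimulation. A \textbf{forward bisimulation} is defined like a bisimulation, with $d=1$ only. Bisimilar states satisfy the same formulae, and forward bisimilar states the same forward formulae. Simulations preserve the truth of formulae without boxes, so simulation equivalent pointed models satisfy the same alternation-free formulae.

\subsection{Rational, automatic and tree-automatic models}

A \textbf{transducer} over $\Sigma$ is a finite automaton with labels in $(\Sigma\cup\{\epsilon\})^2$. It recognizes a binary relation on $\Sigma^*$, and the relations so obtained are \textbf{rational}. The \textbf{convolution} $x\otimes y$ of two words is formed by writing one under the other and completing the shorter one on the right with a blank symbol $\sqcup$. A relation $E$ is \textbf{automatic} if $\{x\otimes y\mid x\,E\,y\}$ is regular.

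\begin{definition}
Let $\M=(S,R,V)$ be a Kripke model in which $S$ and all $V(p)$ are regular languages. Then $\M$ is a \textbf{rational Kripke model} (RKM) if $R$ is rational, and an \textbf{automatic model} if $R$ is automatic. \textbf{Tree-automatic models} are defined like automatic ones, with finite labelled binary trees and tree automata; the convolution of two trees superimposes them from the root.
\end{definition}

The next example shows that doubly exponential growth is no obstacle to automaticity once states are counted up to bisimulation.

\begin{example}\label{ex:growth}
Take as states the words $1^k$, for $k\ge1$, and the pairs $(c,u)$ of a binary counter $c$ and a word $u\in\{0,1\}^*$. The successors of $1^k$ are $1^{k+1}$ and all pairs $(1^k,u)$. If $c$ is not zero, then $(c,u)$ has one successor, obtained by decrementing $c$ and removing the first symbol of $u$, if any. Let $p$ hold at $(c,u)$ when $u$ begins with $1$. This model is automatic. The path from $(1^k,u)$ displays the first $2^k$ symbols of $u000\cdots$, so the successors of $1^k$ form exactly $2^{2^k}+1$ classes of forward bisimilarity.
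\end{example}

\section{A rational Kripke model for matrix products}\label{sec:model}

\subsection{The model}

Let $\Delta=\{0,1,\la,\lb\}$. We call $0,1$ \emph{digits} and $\la,\lb$ \emph{letters}. The letters serve as a second copy of $\F$, with $\la$ for $0$ and $\lb$ for $1$. The set $\Act$ consists of the following eight \textbf{actions}, each of which is a relation on $\Delta^*$:

\begin{itemize}
\item $\mathsf{w}_0,\mathsf{w}_1,\mathsf{w}_{\la}$ append $0$, $1$, $\la$ respectively;
\item $\mathsf{g}$ leaves the digits in place and replaces each occurrence of a letter, independently, by any of $\la\la,\la\lb,\lb\la,\lb\lb$;
\item $\mathsf{d}_0,\mathsf{d}_1$ leave the letters in place, number the occurrences of digits $0,1,2,\ldots$ from the left, and keep only the even-numbered, respectively odd-numbered, ones;
\item $\mathsf{l}_0,\mathsf{l}_1$ do the same with the roles of digits and letters exchanged.
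\end{itemize}

Each action is a rational relation, is applicable to every word, and has finite images and finite preimages. All except $\mathsf{g}$ are functions.

\begin{definition}
The model $\M_\times$ has the set of states $\Act\cdot\Delta^*$, with an edge from $\sigma u$ to $\sigma'v$ iff the action $\sigma'$ relates $u$ to $v$. For $\sigma\in\Act$, the proposition $q_\sigma$ holds on $\sigma\Delta^*$. The proposition $p$ holds at $\sigma u$ iff the factor $1\lb$ occurs an odd number of times in $u$. The distinguished state $r$ is $\mathsf{g}\epsilon$.
\end{definition}

Thus $\M_\times$ is a locally finite RKM. The first symbol of a state only records the last action, and we omit it when describing states. We put
\[\dia{\sigma}\varphi:=\dia{R}(q_\sigma\wedge\varphi),\qquad [\sigma]\varphi:=[R](\neg q_\sigma\vee\varphi),\]
and extend this notation by nesting to sequences $\gamma\in\Act^*$. We also write $p^1:=p$ and $p^0:=\neg p$.

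\subsection{Three families of formulae}

For $k\geq1$ let
\[n=2^k,\qquad m=n^2,\qquad K=n^4 .\]
Consider a matrix $W\in\F^{n\times m}$ \emph{whose first $n$ columns form the identity matrix}. For $c\in[m]$ let $W(c)\subseteq[n]$ be the set of positions of the ones in column $c$.

Let $\beta(W)$ be the sequence of $n(m+1)$ appending actions that writes down the rows of $W$ in order, with one $\la$ after each row. The words reached from $r$ by $\beta(W)\,\mathsf{g}^{4k}$ correspond bijectively to the matrices $U\in\F^{n\times K}$: for each $i$, row $i$ of $W$, in digits, is followed by row $i$ of $U$, in letters.

For $c\in[m]$ and $j\in[K]$, with binary digits $c_0,\ldots,c_{2k-1}$ and $j_0,\ldots,j_{4k-1}$, least significant first, define the \textbf{test}
\[\tau(c,j)=\mathsf{d}_{c_0}\cdots\mathsf{d}_{c_{2k-1}}\;\mathsf{l}_{j_0}\cdots\mathsf{l}_{j_{4k-1}} .\]
It has length $6k$, and it deletes everything except column $c$ of $W$ and column $j$ of $U$. In the remaining word the digit $W_{ic}$ is immediately followed by the letter for $U_{ij}$. Hence the truth value of $p$ after the test is $\sum_{i\in W(c)}U_{ij}$, computed in $\F$. In particular, for $i\in[n]$ the test $\tau(i,j)$ returns $U_{ij}$.

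Consequently the following formulae are true at $r$, for all $\gamma\in\Act^*$, $\sigma\in\Act$, all $k,W,U,c,j$ as above, and all values $z_i\in\F$:
\begin{gather}
[\gamma]\dia{\sigma}\top, \tag{F1}\\
[\beta(W)]\,\dia{\mathsf{g}^{4k}}\bigwedge_{i\in[n],\,j\in[K]}\dia{\tau(i,j)}p^{U_{ij}}, \tag{F2}\\
[\beta(W)\,\mathsf{g}^{4k}]\Bigl(\ \bigwedge_{i\in W(c)}\dia{\tau(i,j)}p^{z_i}\ \rightarrow\ [\tau(c,j)]\,p^{\sum_{i\in W(c)}z_i}\Bigr). \tag{F3}
\end{gather}
They say that every action is always enabled, that every $U$ can be guessed once $W$ has been written, and that the tests give consistent answers. In negation normal form they are all forward box-diamond formulae.

\section{Splicing and shattering}\label{sec:tools}

\subsection{Paths in automatic models}

Fix an automatic model $\A=(D,E,V)$, over an alphabet $\Gamma$, for the propositions of $\M_\times$. For $\sigma\in\Act$ the relation $E_\sigma=E\cap(D\times V(q_\sigma))$ is automatic. For $\gamma=\sigma_1\cdots\sigma_h$, a \textbf{$\gamma$-path} is a sequence of states $x_0,\ldots,x_h$ with $x_{i-1}\,E_{\sigma_i}\,x_i$ for all $i$.

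The two lemmas below are standard in kind. The first is the usual pumping argument for automatic structures \cite{KN95,BG00}, and the second is a form of Hennie's crossing sequence argument \cite{Hen65}. Cutting the words of an automatic structure at the length of a parameter is also the basis of Delhomm\'e's method \cite{Del04}.

\begin{lemma}\label{lem:short}
There is a constant $\kappa$ such that, for all $\sigma$, every state $x$ that has an $E_\sigma$-successor has one of length at most $|x|+\kappa$.
\end{lemma}

\begin{proof}
Let $\kappa$ bound the number of states of automata for the relations $E_\sigma$. If $x\,E_\sigma\,y$ and $|y|>|x|+\kappa$, an accepting run on $x\otimes y$ contains a loop after position $|x|$. Removing the loop gives a shorter successor. \eop
\end{proof}

From now on we identify a word $x$ with the infinite sequence $x\sqcup^\omega$. Given $\ell$, the \textbf{head} of $x$ consists of the first $\ell$ symbols of that sequence, and the \textbf{tail} is the rest. By $x\bowtie x'$ we denote the head of $x$ followed by the tail of $x'$.

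\begin{lemma}\label{lem:splice}
There is an integer $e\geq1$, depending only on $\A$, with the following property. For every $\ell$ and every non-empty $\gamma\in\Act^*$, each $\gamma$-path can be given a \textbf{signature} in $[2^{e|\gamma|}]$ in such a way that, if $x_0,\ldots,x_h$ and $x'_0,\ldots,x'_h$ are $\gamma$-paths with the same signature, then
\begin{enumerate}
\item $x_0\bowtie x'_0,\ldots,x_h\bowtie x'_h$ is a $\gamma$-path, and
\item $p$ has the same truth value at $x_h$, at $x'_h$ and at $x_h\bowtie x'_h$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take deterministic automata $\mathcal{B}_\sigma$ for $\{x\otimes y\mid x\,E_\sigma\,y\}\cdot(\sqcup,\sqcup)^*$ and $\mathcal{B}_p$ for $V(p)\sqcup^*$, each with at most $Q$ states. The signature of a path records, for each $i$, the state of $\mathcal{B}_{\sigma_i}$ after reading the heads of $x_{i-1}$ and $x_i$. It also records the state of $\mathcal{B}_p$ after reading the head of $x_h$, and the truth value of $p$ at $x_h$. There are at most $2Q^{h+1}\le(2Q^2)^h$ signatures, so we take $2^e\geq 2Q^2$.

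Suppose two paths have the same signature. Every sufficiently long prefix of the pair $(x_{i-1}\bowtie x'_{i-1},\,x_i\bowtie x'_i)$ takes $\mathcal{B}_{\sigma_i}$ to the same state as the equally long prefix of $(x'_{i-1},x'_i)$, and so is accepted. Hence the two spliced sequences are states of $\A$, related by $E_{\sigma_i}$. The same argument with $\mathcal{B}_p$ shows that $x_h\bowtie x'_h$ and $x'_h$ agree on $p$. The states $x_h$ and $x'_h$ agree on $p$ by the definition of signatures. \eop
\end{proof}

We call the path in the first item the \textbf{splice} of the two given paths.

\subsection{Shattering with labels}

Let $X\subseteq\F^n$, and suppose that each $z\in X$ carries a label $\lambda_z(i)\in[N]$ at each coordinate $i\in[n]$. We look for many coordinates on which all combinations of bits occur, with the label at each coordinate determined by the bit there.

\begin{definition}
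A \textbf{pattern} is a pair $(I,\mu)$ with $I\subseteq[n]$ and $\mu:I\times\F\to[N]$; its size is $|I|$. The set $X$ \textbf{shatters} the pattern if for every $\zeta\in\F^I$ there is $z\in X$ with $z_i=\zeta_i$ and $\lambda_z(i)=\mu(i,\zeta_i)$ for all $i\in I$.
\end{definition}

The next lemma is a variant of the generalized Sauer lemma of Alon, Ben-David, Cesa-Bianchi and Haussler \cite{ABCH97}, and the pairing argument in its proof is theirs.

\begin{lemma}\label{lem:shatter}
Let $\nu,s$ be positive integers with $2^\nu\geq 2nN^2$. If $|X|\geq 2^{\nu^2s}$, then $X$ shatters a pattern of size $s$.
\end{lemma}

\begin{proof}
We show by induction on $h$ that every $Y\subseteq X$ with $|Y|\geq 2^{\nu h}$ shatters at least $2^h$ patterns. For $h=0$, the set $Y$ shatters the empty pattern.

For $h>0$, form $2^{\nu h-1}$ disjoint pairs of elements of $Y$. For each pair choose a coordinate $i$ at which its members differ, name them $z,z'$ so that $z_i=0$ and $z'_i=1$, and record $(i,\lambda_z(i),\lambda_{z'}(i))$. There are at most $nN^2\leq2^{\nu-1}$ possible records, so one record $(i,l_0,l_1)$ belongs to at least $2^{\nu(h-1)}$ pairs. Let $Y_0$ and $Y_1$ consist of the members $z$, respectively $z'$, of these pairs, and let $\mathcal{P}_0,\mathcal{P}_1$ be the sets of patterns that they shatter.

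No pattern in $\mathcal{P}_0\cup\mathcal{P}_1$ involves $i$, because coordinate $i$ is constant on each of $Y_0,Y_1$. The set $Y$ shatters all these patterns. It also shatters the extension of each pattern in $\mathcal{P}_0\cap\mathcal{P}_1$ by $\mu(i,0)=l_0$ and $\mu(i,1)=l_1$. So $Y$ shatters at least $|\mathcal{P}_0|+|\mathcal{P}_1|\geq 2^h$ patterns, which completes the induction.

Thus $X$ shatters at least $2^{\nu s}$ patterns. The number of patterns of size less than $s$ is at most $s(nN^2)^s<2^{\nu s}$. So some shattered pattern has size at least $s$, and its restriction to any $s$ of its coordinates is shattered too. \eop
\end{proof}

\section{The lower bound}\label{sec:lower}

The idea of the proof is as follows. An automatic model must represent $W$ by some short word, so most of the much larger matrix $U$ has to be stored to the right of that word. A test passes only $O(\log n)$ bits across the boundary, which is too little to compute the required sums. The difficulty is that the right-hand part need not have a meaning of its own: the matrix $U$ that it represents may depend on $W$. Lemma~\ref{lem:shatter} will supply right-hand parts whose meaning, on many entries, is the same for many $W$.

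\begin{theorem}\label{thm:main}
No state of an automatic model satisfies all forward box-diamond formulae that are true at $r$ in the locally finite RKM $\M_\times$.
\end{theorem}

\begin{proof}
Suppose that a state $x_0$ of an automatic model $\A$ satisfies all instances of (F1)--(F3). Take $\kappa$ and $e$ from Lemmas~\ref{lem:short} and~\ref{lem:splice}, and put $t=6e+1$. Let $k$ be large, let $n,m,K$ be as in Section~\ref{sec:model}, and put
\[\ell=|x_0|+\kappa n(m+1),\quad N=n^{6e},\quad \nu=\log_2(2nN^2),\quad s=\lfloor (n-1)/\nu^2\rfloor .\]
All constants in asymptotic notation depend only on $\A$ and $x_0$. We have $\ell=O(n^3)$, $N=n^{t-1}$ and $s=\Theta(n/k^2)$. Heads, tails and signatures refer to this $\ell$. The $\mathsf{g}^{4k}$-paths and the $\tau(c,j)$-paths have signatures in $[N]$.

Call $W\in\F^{n\times m}$ \emph{admissible} if its first $n$ columns form the identity matrix and each other column has exactly $t$ ones.

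\medskip\noindent
\emph{Step 1: a short certificate for each admissible $W$.}
By (F1) and Lemma~\ref{lem:short}, there is a $\beta(W)$-path from $x_0$ to a state $x_W$ with $|x_W|\leq\ell$. By (F2), for each $U\in\F^{n\times K}$ we can choose a $\mathsf{g}^{4k}$-path from $x_W$ to a state that satisfies $\dia{\tau(i,j)}p^{U_{ij}}$ for all $i\in[n]$ and $j\in[K]$.

Classify the matrices $U$ by the signature of the chosen path and the head of its last state. For large $k$ there are at most $N(|\Gamma|+1)^\ell\leq 2^K$ classes. So some class, given by a signature $\pi$ and a head $\alpha_W$, contains at least $2^{(n-1)K}$ matrices. A matrix is determined by its $K$ columns. Hence, for some $j\in[K]$, the set $X$ of the $j$-th columns of matrices in this class has at least $2^{n-1}$ elements.

For each $z\in X$, take a matrix of the class with $j$-th column $z$, and let $y_z$ be the last state of its path. For $i\in[n]$, choose a $\tau(i,j)$-path from $y_z$ to a state satisfying $p^{z_i}$, and let $\lambda_z(i)$ be its signature. By Lemma~\ref{lem:shatter}, $X$ shatters a pattern $(I,\mu)$ of size $s$. Thus for every $\zeta\in\F^I$ there is a state $y_{W,\zeta}$ such that:
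\begin{enumerate}
\item[(a)] the head of $y_{W,\zeta}$ is $\alpha_W$;
\item[(b)] some $\mathsf{g}^{4k}$-path with signature $\pi$ leads from $x_W$ to $y_{W,\zeta}$;
\item[(c)] for each $i\in I$, some $\tau(i,j)$-path with signature $\mu(i,\zeta_i)$ leads from $y_{W,\zeta}$ to a state satisfying $p^{\zeta_i}$.
\end{enumerate}
Call $(\pi,j,I,\mu)$ the \emph{certificate} of $W$. Note that it does not include $\alpha_W$. The number of possible certificates is at most
\begin{equation}\label{eq:cert}
N\cdot K\cdot 2^n\cdot N^{2n}=2^{O(nk)} .
\end{equation}

\medskip\noindent
\emph{Step 2: matrices with the same certificate can share their tails.}
Let $\mathcal{W}$ be the set of admissible matrices with a given certificate $(\pi,j,I,\mu)$, and suppose it is non-empty. Fix $W^*\in\mathcal{W}$, and let $\xi_\zeta$ be the tail of $y_{W^*,\zeta}$. By (a), for all $W\in\mathcal{W}$ and $\zeta\in\F^I$,
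\[\alpha_W\xi_\zeta=y_{W,\zeta}\bowtie y_{W^*,\zeta}.\]

Splice the paths that (b) gives for $W$ and for $W^*$. The states $x_W$ and $x_{W^*}$ both have blank tails, so the splice starts at $x_W$. Therefore $\alpha_W\xi_\zeta$ is a state, and it is reached from $x_0$ by a $\beta(W)\,\mathsf{g}^{4k}$-path. Splicing the paths given by (c) shows that it satisfies $\dia{\tau(i,j)}p^{\zeta_i}$ for all $i\in I$.

For $T\subseteq I$ write $\zeta(T)=\sum_{i\in T}\zeta_i$. By (F1) and (F3) we obtain:
\begin{enumerate}
\item[(d)] if $W\in\mathcal{W}$ and $W(c)\subseteq I$, then there is a $\tau(c,j)$-path from $\alpha_W\xi_\zeta$, and every such path ends in a state satisfying $p^{\zeta(W(c))}$.
\end{enumerate}

\medskip\noindent
\emph{Step 3: few subsets of $I$ occur in a given column.}
Fix $c\in[m]$ and let
\[\mathcal{S}_c=\{W(c)\mid W\in\mathcal{W},\ W(c)\subseteq I\}.\]
We claim that $|\mathcal{S}_c|\leq N$. The argument is the rectangle bound for the inner product, familiar from communication complexity \cite{KuNi97}.

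Assume $\mathcal{S}_c\neq\emptyset$. For each $T\in\mathcal{S}_c$ fix $W\in\mathcal{W}$ with $W(c)=T$, and write $\alpha_T$ for $\alpha_W$. For each $(T,\zeta)\in\mathcal{S}_c\times\F^I$ choose a $\tau(c,j)$-path from $\alpha_T\xi_\zeta$. There is a set $H$ of at least $|\mathcal{S}_c|2^s/N$ pairs whose paths have the same signature. These paths all end with the same truth value $\iota$ of $p$.

Let $H_1$ and $H_2$ be the two projections of $H$. Given $T\in H_1$ and $\zeta\in H_2$, take $(T,\zeta')$ and $(T',\zeta)$ in $H$. The splice of their paths is a $\tau(c,j)$-path from $\alpha_T\xi_\zeta$ to a state satisfying $p^\iota$. By (d), $\zeta(T)=\iota$.

Let $\rho$ be the dimension of the subspace of $\F^I$ spanned by the characteristic vectors of the sets in $H_1$. Then $|H_1|\leq 2^\rho$. The members of $H_2$ solve a linear system of rank $\rho$, so $|H_2|\leq2^{s-\rho}$. Hence $|H|\leq 2^s$, and the claim follows.

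\medskip\noindent
\emph{Step 4: counting.}
Since $t$ is a constant, $\binom{s}{t}=\Theta(n^t/k^{2t})$, which exceeds $2N=2n^{t-1}$ for large $k$. By Step 3, for each $c$ at least half of the $t$-element subsets of $I$ differ from $W(c)$ for all $W\in\mathcal{W}$. Among all $t$-element subsets of $[n]$, these make up a fraction at least
\[\delta=\frac12\binom{s}{t}\Big/\binom{n}{t}=\Omega(k^{-2t}).\]
The last $m-n$ columns of an admissible matrix range independently over all $t$-element subsets of $[n]$. So the fraction of admissible matrices that lie in $\mathcal{W}$ is at most $(1-\delta)^{m-n}$. Every admissible matrix has a certificate, and therefore (\ref{eq:cert}) gives
\[1\ \leq\ 2^{O(nk)}(1-\delta)^{n^2-n}\ \leq\ 2^{O(nk)-\Omega(n^2/k^{2t})}.\]
As $n=2^k$, this is false for large $k$. \eop
\end{proof}

\begin{corollary}
The state $r$ of $\M_\times$ is not bisimilar, or even forward bisimilar, to any state of an automatic model. In particular, $\M_\times$ is not a bounded morphic image of an automatic model.
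\end{corollary}

\begin{corollary}
It is undecidable whether a given pointed RKM is bisimilar to some pointed automatic model.
\end{corollary}

\begin{proof}
Given a deterministic Turing machine, take its configuration graph $\mathcal{C}$, with all propositions false and with no edges out of halting configurations. This model is automatic. Form the disjoint union of $\mathcal{C}$ and $\M_\times$, add an edge from each halting configuration to $r$, and distinguish the initial configuration on the empty input. The result is a pointed RKM, computable from the machine.

If the machine does not halt, then by determinism the connected component of the initial configuration in $\mathcal{C}$ contains no halting configuration. So the pointed RKM is bisimilar to $\mathcal{C}$, pointed at the same configuration. If the machine halts after $h$ steps, the distinguished state satisfies $\dia{R}^{h+1}\top$, and also $[R]^{h+1}\varphi$ for every forward formula $\varphi$ true at $r$. A bisimilar automatic model would then have a state satisfying all these $\varphi$, contrary to Theorem~\ref{thm:main}. \eop
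\end{proof}

\section{Synchronous substitutes for rational models}\label{sec:positive}

We now show that Theorem~\ref{thm:main} fails both for alternation-free formulae and for tree-automatic models. In this section $\M=(S,R,V)$ is an arbitrary RKM over $\Sigma$, and $\mathcal{T}$ is a transducer recognizing $R$. Let $\#$ be a new symbol. For $x\in(\Sigma\cup\{\#\})^*$ we denote by $\bar x$ the word obtained by erasing every $\#$.

\subsection{Padded words}

We start from the padding construction of Carayol and Meyer \cite[Sect.~3.1]{CM06}. Replace $\epsilon$ by $\#$ in all labels of $\mathcal{T}$, and add a loop labelled $(\#,\#)$ at each state. The resulting automaton recognizes a length-preserving automatic relation $P$. If $y\,P^d\,z$ then $\bar y\,R^d\,\bar z$, and every pair in $R^d$ arises in this way.

An \textbf{expansion} of a word is obtained by inserting symbols $\#$. Finitely many words with the same $\bar x$ have a common expansion. Inserting $\#$ at the same position in two $P^d$-related words keeps them related. So, if $y\,P^d\,z$, then any expansion of either word can be completed by an expansion of the other to a pair in $P^d$.

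A padded word has room for a limited number of steps. We measure this as follows.

\begin{definition}
For $u\in S$, write $x\succeq_0u$ if $\bar x\in S$ and $\col(\bar x)=\col(u)$. Write $x\succeq_{k+1}u$ if $x\succeq_0u$ and, whenever $u\,R^d\,v$, there is $x'$ with $x\,P^d\,x'$ and $x'\succeq_kv$.
\end{definition}

\begin{lemma}\label{lem:pad}
For every $k$:
\begin{enumerate}
\item for each $u\in S$ there is $x$ with $\bar x=u$ and $x\succeq_ku$;
\item if $u\,R^d\,v$, there are $y,z$ with $y\,P^d\,z$, $\bar y=u$, $\bar z=v$ and $z\succeq_kv$.
\end{enumerate}
\end{lemma}

\begin{proof}
The $0$-type of $u$ is its colour. Its $(k+1)$-type consists of its colour and the set of pairs ($d$, $k$-type of $v$) with $u\,R^d\,v$. There are finitely many $k$-types for each $k$. Immediate inductions show that $x\succeq_ku$ depends on $u$ only through its $k$-type, and that it remains true when $x$ is expanded.

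The first statement for $k$ implies the second for $k$. Indeed, take any $y\,P^d\,z$ with $\bar y=u$ and $\bar z=v$. Replace $z$ by a common expansion of $z$ and the word that the first statement gives for $v$, and expand $y$ accordingly.

The first statement holds for $k=0$ with $x=u$. To get it for $k+1$, choose finitely many $(d_i,v_i)$ with $u\,R^{d_i}\,v_i$ that represent all the pairs in the $(k+1)$-type of $u$. The second statement for $k$ gives $y_i\,P^{d_i}\,z_i$ with $\bar y_i=u$ and $z_i\succeq_kv_i$. Let $x$ be a common expansion of $u$ and all the $y_i$. For each $i$, the word $x$ is $P^{d_i}$-related to an expansion of $z_i$. Hence $x\succeq_{k+1}u$. \eop
\end{proof}

\subsection{Automatic models up to simulation}

Padding suffices for finite traces, but a simulation must go on forever. So at every step we guess a fresh padded copy of the current state, to the right of the old one. A synchronous automaton cannot compare the two copies at once, so it compares one symbol per step; a similar gradual verification is used in \cite[Sect.~3.3]{CM06}. The additional ingredient is that the old copy must keep moving, and keep showing the right colours, until the comparison is finished. This makes wrong guesses harmless.

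\begin{theorem}\label{thm:sim}
Every pointed RKM $(\M,u_0)$ is simulation equivalent to a pointed automatic model. In particular, the two satisfy the same alternation-free formulae of \Kt.
\end{theorem}

\begin{proof}
\emph{The model.}
A \emph{block} is a triple $(x,y,z)$ of words of equal length over $\Sigma\cup\{\#\}$, written on three tracks. Consider a word $X=B_0\$B_1\$\cdots\$B_h$, where $B_i=(x_i,y_i,z_i)$. An index $i<h$ is \emph{closed} if $\bar z_i=\bar y_{i+1}=\epsilon$. All other indices, including $h$, are \emph{open}. The word $X$ is a state of $\A$ if $x_h=z_h$ and the words $\bar x_i$, for open $i$, all belong to $S$ and have the same colour. That colour is the colour of $X$. These conditions are regular.

A \emph{$d$-move} leads from a state $X$ to a state $X'=B'_0\$\cdots\$B'_{h+1}$, with $|B'_i|=|B_i|$ for $i\leq h$, such that:
\begin{enumerate}
\item[(M1)] for each open $i<h$, the words $\bar z_i$ and $\bar y_{i+1}$ are non-empty and begin with the same symbol, and $z'_i,y'_{i+1}$ result from $z_i,y_{i+1}$ by overwriting that first occurrence with $\#$;
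\item[(M2)] $x_i\,P^d\,x'_i$ for each open $i\leq h$;
\item[(M3)] $y'_{h+1}\,P^d\,z'_{h+1}$;
\item[(M4)] all other tracks of $B_0,\ldots,B_h$ are unchanged.
\end{enumerate}
Here `open' refers to $X$. Corresponding blocks occupy the same positions in $X$ and $X'$. The conditions can be checked block by block, passing only a bounded amount of information between neighbouring blocks. So the $d$-moves form an automatic relation $G_d$. The transition relation of $\A$ is $E=G_1\cup G_{-1}^{-1}$. It is automatic, and $G_d\subseteq E^d$.

\medskip\noindent
\emph{A homomorphism from $\A$ to $\M$.}
Let $i(X)$ be the least $i<h$ with $\bar z_i\neq\bar y_{i+1}$, or $h$ if there is none, and put $\eta(X)=\bar x_{i(X)}$. The index $i(X)$ is open, so $\eta$ maps into $S$ and preserves colours.

Consider a $d$-move from $X$ to $X'$. For $i<h$ it does not change the truth of $\bar z_i=\bar y_{i+1}$. So there are two cases. If $i(X')=i(X)$, then $\eta(X)\,R^d\,\eta(X')$ by (M2). Otherwise $i(X)=h$ and $i(X')=h+1$. Then
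\[\eta(X)=\bar z_h=\bar z'_h=\bar y'_{h+1}\quad\text{and}\quad\eta(X')=\bar z'_{h+1},\]
so $\eta(X)\,R^d\,\eta(X')$ by (M3). Hence $\eta$ maps $E$ into $R$.

\medskip\noindent
\emph{A simulation of $\M$ by $\A$.}
For $u\in S$ and a state $X$, put $u\,Z\,X$ if
\begin{itemize}
\item $\bar z_h=u$ and $x_h\succeq_{|u|+1}u$;
\item $\bar z_i=\bar y_{i+1}$ for all $i<h$;
\item $x_i\succeq_{|\bar z_i|}u$ for all open $i<h$.
\end{itemize}
Then $u$ and $X$ have the same colour. Suppose $u\,R^d\,v$. We construct $X'$ as follows.

For each open $i<h$ the words $\bar z_i$ and $\bar y_{i+1}$ are equal and non-empty, so (M1) can be carried out. It shortens both by one symbol, and we can choose $x'_i$ with $x_i\,P^d\,x'_i$ and $x'_i\succeq_{|\bar z_i|-1}v$. Next, choose $x'_h$ with $x_h\,P^d\,x'_h$ and $x'_h\succeq_{|u|}v$; note that $|\bar z'_h|=|u|$. Finally, Lemma~\ref{lem:pad} gives $y\,P^d\,z$ with $\bar y=u$, $\bar z=v$ and $z\succeq_{|v|+1}v$, and we put $B'_{h+1}=(z,y,z)$.

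Every index $i\leq h$ that is open in $X'$ was open in $X$. So $\bar x'_i$ lies in $S$ and has the colour of $v$ for every open index $i$ of $X'$. Thus $X'$ is a state, $X\,G_d\,X'$ and $v\,Z\,X'$.

\medskip
By Lemma~\ref{lem:pad} there is $x$ with $\bar x=u_0$ and $x\succeq_{|u_0|+1}u_0$. The one-block state $X_0=(x,x,x)$ satisfies both $\eta(X_0)=u_0$ and $u_0\,Z\,X_0$. So $(\A,X_0)$ is as required. \eop
\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:sim} together give the exact threshold.

\begin{corollary}
The statement `every pointed RKM agrees with some pointed automatic model on all formulae of \Kt{} of alternation rank at most $h$' is true if and only if $h\leq1$.
\end{corollary}

\subsection{Tree-automatic models up to bisimulation}

Under a synchronous relation a word can grow only at its end, whereas a tree can grow at every leaf. This removes the obstacle used in Section~\ref{sec:lower}.

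\begin{theorem}\label{thm:tree}
For every RKM $\M$ one can construct a tree-automatic model with a bounded morphism onto $\M$.
\end{theorem}

\begin{proof}
Consider non-empty finite trees in which every inner node has two children and a fixed label, and every leaf has a label in $\Sigma\cup\{\#\}$. Let $\yld(t)$ be the word read on the leaves of $t$ from left to right, with every $\#$ erased. If $L$ is regular then so is $\yld^{-1}(L)$, since a bottom-up automaton can compute the action of $\yld(t)$ on a deterministic automaton for $L$. We take $\yld^{-1}(S)$ as the set of states and $\yld^{-1}(V(p))$ as the value of $p$.

Let $\mathcal{T}_d$ be a transducer for $R^d$, and let $t$ have leaf labels $a_1,\ldots,a_h$. Put $t\,G_d\,t'$ if $t'$ is obtained by replacing these leaves by trees $t_1,\ldots,t_h$ such that some accepting run of $\mathcal{T}_d$ splits into $h$ consecutive, possibly empty, segments, the $i$-th of which reads $(\bar a_i,\yld(t_i))$.

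This relation is tree-automatic. For states $q,q'$ of $\mathcal{T}_d$ and a label $a$, the set $L(q,a,q')$ of words $v$ such that some path from $q$ to $q'$ reads $(\bar a,v)$ is regular. An automaton on the convolution of $t$ and $t'$ checks that every node of $t$ is a node of $t'$. At the $i$-th leaf of $t$ it computes the relation $\{(q,q')\mid\yld(t_i)\in L(q,a_i,q')\}$, and at each inner node of $t$ it composes the relations of the two children. It accepts if the relation at the root links the initial state to an accepting state.

If $t\,G_d\,t'$ then $\yld(t)\,R^d\,\yld(t')$. Conversely, if $\yld(t)\,R^d\,v$, split an accepting run into segments with inputs $\bar a_1,\ldots,\bar a_h$, and choose each $t_i$ so that $\yld(t_i)$ is the output of the $i$-th segment. This gives $t'$ with $t\,G_d\,t'$ and $\yld(t')=v$. Hence, for the transition relation $G_1\cup G_{-1}^{-1}$, the map $\yld$ is a bounded morphism onto $\M$. \eop
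\end{proof}

\section{Concluding remarks}\label{sec:concl}

By Theorem~\ref{thm:tree}, the decidability of \Kt{} in rational Kripke models can be obtained by passing to a bisimilar tree-automatic model, where all of first-order logic is decidable \cite{Blu99}. By Theorem~\ref{thm:main}, the same passage to automatic models is impossible, even non-effectively. By Theorem~\ref{thm:sim}, no property invariant under simulation equivalence, such as the set of colour sequences of the finite or infinite paths from the distinguished state, can reveal this.

Our lower bound uses the unbounded branching of the action $\mathsf{g}$ and the finiteness of the words that encode states. It therefore does not settle the case of rational models of bounded degree, nor the comparison with automatic models over infinite words. We also leave open whether some tree-automatic model is bisimilar to no rational one. One expects so in view of Meyer's theorem \cite{Mey08} that the path languages of tree-automatic graphs are those of alternating linearly bounded machines.

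\end{document}
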